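# When Does Edit Discovery Explore on Its Own? A Sharp Cooling Threshold for EDIT

Claude

*Autonomous unpublished manuscript*

## Abstract

EDIT is an online method for choosing which AI responses to send to a costly editor. It trains its edit score only on the responses it selects, and it never explores on purpose. Its known guarantees concern the budget and the confirmation rate, and leave open whether it learns where the edits are. We show that the fluctuations of its confirmation-control threshold act as exploration, with the threshold stepsize playing the role of a temperature, and we compute the critical cooling rate. Let $B$ be the per-round budget under unit costs, $\varepsilon$ the Type-I tolerance, and $\gamma_t,\xi_t$ the threshold and score stepsizes. Put
$$
\Gamma=B\,\max_{\lambda>0}\ \lambda\,\frac{e^{(1-\varepsilon)\lambda}-1}{e^{\lambda}-1}.
$$
If $\sum_t\xi_te^{-y/\gamma_t}$ diverges for some $y>\Gamma$, then EDIT with its logistic probe learns the edit probability almost surely on every well-specified i.i.d. stream. No covariate diversity is needed. If the series converges for some $y<\Gamma$, then on a two-dimensional stream it is trapped forever with positive probability, and its Type-II error stays a constant above that of EDIT with the true score. Polynomially decaying stepsizes are on the failing side. For a deterministic editor and constant stepsizes, we show that the worst-case excess Type-II error with batches of size $n$ is $T^{-1/(n-B+1)}$ up to logarithmic factors.

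## 1 Introduction

Logs of human–AI interactions contain mistakes that would be useful training data once corrected. Finding them requires an editor, such as an expert or a stronger model, and the editor can inspect only part of the traffic. Mirrokni, Kiyani, Pappas and Hassani (2026) formalize this task as *edit discovery* and propose EDIT. In each round, EDIT selects the interactions whose estimated edit probability exceeds a threshold, subject to a budget. It raises the threshold when too many selections are merely confirmed and lowers it otherwise. It then takes a gradient step on the labels it has just received.

They prove that EDIT meets the budget and controls the confirmation rate, or Type-I error, on every stream. The Type-II error, which is the edit rate among skipped interactions, is studied only empirically. There is a clear reason to be concerned about it. Suppose the score comes to regard some topic as safe when its responses are usually wrong. The topic falls below the threshold and produces no labels, so the score has no occasion to change. Both guarantees continue to hold.

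However, the threshold is random. A run of rounds with unusually few confirmations drives it toward zero, and neglected interactions then become eligible again. Such runs are rare, and they become rarer as the stepsize shrinks. This leads to the question of this paper:

> *Is the noise in the Type-I controller enough exploration for EDIT to learn, and how fast can that noise be turned down?*

We first compute how unlikely it can be for the threshold to descend to zero. The worst-case exponent depends only on the budget and the tolerance. We then show that this exponent separates the stepsize schedules that always learn from those that can be trapped.

**Contributions.**

- We give a criterion for EDIT to learn the edit probability on every well-specified stream, with an explicit and sharp constant (Theorem 1). For $\xi_t=t^{-\omega}$ with $\omega\in(1/2,1)$ and $\gamma_t\sim C/\log t$, the transition is at $C=\Gamma/(1-\omega)$. The result extends to interaction-specific costs.
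- We show that the same criterion governs missed edits (Theorem 2). Above the transition, the Type-II error converges to that of EDIT with the true score. Below it, a constant gap can persist while the Type-I guarantee holds.
- For a deterministic editor and constant stepsizes, we find the exact exponent of the worst-case excess Type-II error (Theorem 3).

## 2 Related Work

**Online threshold control.** EDIT's controller follows adaptive conformal inference (Gibbs and Candès, 2021). Angelopoulos, Barber and Bates (2024) show that decaying stepsizes preserve long-run validity and stabilize the threshold, and Humbert et al. (2025) study a selective version. Under partial feedback, Kiyani et al. (2026) and Gu et al. (2026) combine an adaptive threshold with explicit randomized exploration. The latter prove regret bounds under density and smoothness conditions. We determine when the threshold update alone supplies enough exploration.

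**Learning without exploration.** Seeing labels only for selected items is the apple-tasting model of Helmbold, Littlestone and Long (2000). Kilbertus et al. (2020) show that deterministic threshold rules can fail to learn in such settings. Greedy bandit algorithms succeed with diverse or smoothed contexts (Kannan et al., 2018; Bastani, Bayati and Khosravi, 2021), or with many arms (Bayati et al., 2020). Slivkins, Xu and Zuo (2025) characterize their success for finite reward classes: failure is caused by a *decoy*, a wrong model that agrees with the truth on the actions it recommends. Our trap is a decoy in this sense. These results place conditions on the instance. Theorem 1(a) covers every well-specified instance, including those with decoys, and places its condition on the stepsizes.

**Annealing and escape dynamics.** The form of our criterion comes from Hajek (1988), who showed that simulated annealing at temperatures $\gamma_t$ succeeds exactly when $\sum_te^{-d^*/\gamma_t}=\infty$, where $d^*$ is the depth of the deepest nonglobal local minimum. The idea that large deviations of a learning rule allow escape from self-confirming beliefs appears in Cho, Williams and Sargent (2002). Our proofs use the standard tools of exponential tilting and exponential supermartingales. The new element is the depth. Hajek's depends on the unknown landscape and can be arbitrarily large, whereas ours has a finite, explicit worst case over all distributions and dimensions.

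## 3 Fundamentals of Implicit Exploration

### 3.1 Problem Formulation

Fix a batch size $n\ge2$ and a tolerance $\varepsilon\in(0,1)$. Round $t$ brings interactions $Z_{t,1},\dots,Z_{t,n}$ with hidden labels $A_{t,i}\in\{0,1\}$, where $1$ denotes an edit and $0$ a confirmation. The pairs $(Z_{t,i},A_{t,i})$ are i.i.d., and $\eta(z)=\Pr[A=1\mid Z=z]$.

We study the main instantiation of EDIT, called EDIT-REP in the source. Its score is
$$
f_\theta(z)=\sigma(\langle\phi(z),\theta\rangle),\qquad \sigma(u)=\frac1{1+e^{-u}},\qquad \phi(z)\in\mathbb R^d,\quad\|\phi(z)\|\le1 .
$$
A stream is *well specified* if $\eta=f_{\theta^\star}$ for some $\theta^\star$. We write $f_t=f_{\theta_t}$ and $\operatorname{err}(\theta)=\mathbb E[(f_\theta(Z)-\eta(Z))^2]$.

**Selection.** EDIT orders the items with $f_t(z)>\alpha_t$ by decreasing $(f_t(z)-\alpha_t)/c(z)$, where $c$ is the editor cost. The selected set $S_t$ is the longest prefix of total cost at most $B$. We break ties by index. This is the source's cost-multiplier rule, except that the source discards all items tied at the budget cutoff. We consider two cost models.

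- *Unit costs:* $c\equiv1$ and $B\in\{1,\dots,n-1\}$. Put $K=B$.
- *General costs:* $c$ is any function with values in $(0,B]$, and is part of the stream. Put $K=n$.

In both models, the selected items are among the $K$ highest-scoring items of the batch, and $S_t\neq\emptyset$ whenever $\alpha_t=0$.

**Errors and updates.** Let
$$
D_t=\frac{\sum_{i\in S_t}(1-A_{t,i})}{1\vee|S_t|},\qquad M_t=\frac{\sum_{i\notin S_t}A_{t,i}}{1\vee(n-|S_t|)} .
$$
The online errors are $\widehat{\mathrm{Err}}_{\rm I}=\frac1T\sum_{t\le T}D_t$ and $\widehat{\mathrm{Err}}_{\rm II}=\frac1T\sum_{t\le T}M_t$. Starting from $\alpha_1=0$ and a given $\theta_1$, EDIT updates
$$
\alpha_{t+1}=\big(\alpha_t+\gamma_t(D_t-\varepsilon)\big)_+,\qquad
\theta_{t+1}=\theta_t-\xi_t\,\frac{\sum_{i\in S_t}(f_t(Z_{t,i})-A_{t,i})\,\phi(Z_{t,i})}{1\vee|S_t|}.
$$
All stepsizes lie in $(0,1]$. Hence $\alpha_t\in[0,2]$ and $\|\theta_{t+1}-\theta_t\|\le\xi_t$.

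**Schedules.** A schedule is *admissible* if $(\gamma_t)$ and $(\xi_t)$ are deterministic and nonincreasing, and
$$
\gamma_t\to0,\qquad \frac1{\gamma_{t+1}}-\frac1{\gamma_t}\to0,\qquad \frac{\xi_t}{\gamma_t}\to0,\qquad \sum_t\xi_t=\infty,\qquad\sum_t\xi_t^2<\infty .
$$
Every admissible schedule retains Type-I control. Indeed, summing $D_t-\varepsilon\le(\alpha_{t+1}-\alpha_t)/\gamma_t$ by parts gives $\widehat{\mathrm{Err}}_{\rm I}\le\varepsilon+2/(T\gamma_T)$, and $1/\gamma_T=o(T)$.

We define the *depth* of a schedule as
$$
\Delta=\sup\Big\{y\ge0:\ \sum_t\xi_t\,e^{-y/\gamma_t}=\infty\Big\}\in[0,\infty].
$$

### 3.2 The Critical Depth

Define
$$
p(\lambda)=\frac{e^{(1-\varepsilon)\lambda}-1}{e^\lambda-1},\qquad g(\varepsilon)=\max_{\lambda>0}\lambda\,p(\lambda),\qquad \Gamma=K\,g(\varepsilon).
$$
Since $p(\lambda)\le e^{-\varepsilon\lambda}$, the maximum is attained and $g(\varepsilon)\le1/(e\varepsilon)$. Taking $\lambda=1/\varepsilon$ shows that $g(\varepsilon)\sim1/(e\varepsilon)$ as $\varepsilon\to0$. Also, $g(1/2)\approx0.557$.

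**Theorem 1 (Sharp cooling threshold).** *Fix either cost model, an admissible schedule, and any $\theta_1\in\mathbb R^d$.*

*(a) If $\Delta>\Gamma$, then $\operatorname{err}(\theta_t)\to0$ almost surely on every well-specified stream.*

*(b) If $\Delta<\Gamma$ and $d\ge2$, there is a well-specified stream, with $\eta(Z)$ atomless, on which $\liminf_t\operatorname{err}(\theta_t)>0$ with positive probability.*

The table gives three examples. The first finitely many stepsizes are irrelevant.

| Score stepsize $\xi_t$ | Threshold stepsize $\gamma_t$ | Depth $\Delta$ | Outcome |
|---|---|---|---|
| $t^{-\omega}$, $\frac12<\omega\le1$ | $t^{-\omega'}$, $0<\omega'<\omega$ | $0$ | can be trapped |
| $t^{-\omega}$, $\frac12<\omega<1$ | $C/\log t$ | $C(1-\omega)$ | transition at $C=\Gamma/(1-\omega)$ |
| $1/t$ | $C/\log\log t$ | $C$ | transition at $C=\Gamma$ |

The constant can be understood informally as follows. Suppose most traffic has edit probability $a<1-\varepsilon$ and is scored correctly. The threshold then settles near $a$. To reach zero, it must travel a distance $a$ against its drift, in steps of order $\gamma$, each based on $K$ labels. This has probability about $e^{-K\lambda a/\gamma}$, where $p(\lambda)=a$. Maximizing over $a$ gives $\Gamma$.

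The harder half of the theorem is that no mixture of topics creates a deeper trap. We construct a single change of measure under which an item with edit probability $p$ costs at most $g(\varepsilon)/(p\gamma)$ in relative entropy per unit of descent. A correctly scored item is selected only while the threshold is in $[0,p)$. The two factors of $p$ cancel, so each of the $K$ slots costs at most $g(\varepsilon)/\gamma$ in total. If incorrectly scored items are selected along the way, the score is already receiving the feedback it needs.

## 4 Missed Edits in Online Edit Discovery

This section uses unit costs, as in the source's main experiments.

### 4.1 Noisy Editors

Consider the rule that selects with the true score $\eta$ and a fixed threshold $\alpha$. Let $F_{\rm I}(\alpha)$ and $F_{\rm II}(\alpha)$ be its expected values of $D_t$ and $M_t$. Define
$$
\alpha^\star=\min\{\alpha\ge0:F_{\rm I}(\alpha)\le\varepsilon\},\qquad V^\star=F_{\rm II}(\alpha^\star).
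$$

**Theorem 2 (Type-II dichotomy).** *Fix an admissible schedule, and consider well-specified streams with $\eta(Z)$ atomless. EDIT run with the true score satisfies $\widehat{\mathrm{Err}}_{\rm II}\to V^\star$ almost surely. With the learned score, the following hold.*

*(a) If $\Delta>\Gamma$, then $\widehat{\mathrm{Err}}_{\rm II}\to V^\star$ almost surely on every such stream.*

*(b) If $\Delta<\Gamma$ and $d\ge2$, there are such a stream and a constant $c_0>0$ for which $\liminf_T\widehat{\mathrm{Err}}_{\rm II}\ge V^\star+c_0$ with positive probability. If also $\limsup_t\gamma_t\log t<\Gamma$, the stream can be chosen so that, on this event, a topic of positive mass with $\eta>1-\varepsilon$ is sent to the editor only finitely many times.*

Thus polynomial stepsize decay, which is benign when all labels are seen, can permanently hide the most error-prone topic. The exploration that replaces it is slow. For $B=5$, $\varepsilon=1/2$ and $\gamma=0.1$, which are close to the source's settings, $e^{\Gamma/\gamma}\approx10^{12}$. This figure only indicates the exponential scale, since the theorems are asymptotic and worst-case.

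### 4.2 Deterministic Editors

The trap relies on label noise: correctly scored items keep producing confirmations, and these hold the threshold up. We now remove the noise and use constant stepsizes, as the source does.

A stream has *margin* $\rho$ if $(2A-1)\langle\phi(Z),v\rangle\ge\rho$ almost surely for some unit vector $v$. Let $N_t=\sum_iA_{t,i}$. Every budget-feasible selection has
$$
M_t\ge M_t^\circ:=\frac{(N_t-B)_+}{n-B},
$$
and a selector that knows the labels attains equality. Put $V^\circ=\mathbb E M_t^\circ$.

**Theorem 3 (Exact exponent for a deterministic editor).** *Let $\varepsilon$ be rational, $\gamma_t\equiv\gamma\le1/2$, and $\xi_t\equiv\xi\le1$. There is $C=C(n,B,\varepsilon,\gamma)$ such that, on every i.i.d. stream with margin $\rho$,*
$$
\mathbb E\,\widehat{\mathrm{Err}}_{\rm II}-V^\circ\le C\Big(\frac{L_T}{T}\Big)^{1/(n-B+1)},\qquad L_T=2+\frac{(\|\theta_1\|+\log T)^2}{\xi\rho^2}.
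$$
*Conversely, for $d\ge2$, every $\theta_1\ne0$ and every $T$, there is a stream with margin $1/10$ on which the left side is at least $2^{-n}(2^{n+1}T)^{-1/(n-B+1)}$.*

Here the threshold returns to zero frequently, and the obstacle is competition for the budget. A topic ranked last is selected only when it occupies more than $n-B$ positions of a batch. For $n=10$ and $B=5$, the rate is $T^{-1/6}$ up to logarithmic factors.

## 5 Conclusion and Limitations

The Type-I controller of EDIT is also an exploration mechanism. It makes the score consistent on every well-specified stream when the depth of the schedule exceeds $Kg(\varepsilon)$, and it can fail when the depth is smaller. The Type-I guarantee does not distinguish the two cases. Since the required cooling is so slow, the results support adding explicit exploration whenever the threshold stepsize decays.

We do not settle the boundary $\Delta=\Gamma$. Theorems 1 and 2 are asymptotic and assume a well-specified probe. Their negative parts concern worst-case streams, and the trapping probability that we prove may be small. The benchmark $V^\star$ is the limit of EDIT with a perfect score, and we do not claim that it is optimal among all selection policies.

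## Appendix A: Proofs

Let $\mathcal F_t$ be the history before batch $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We write $g=g(\varepsilon)$, and $\mathrm{kl}$ for the Bernoulli relative entropy. For $A\sim\mathrm{Bernoulli}(p)$, put
$$
m(p,\lambda)=\mathbb E\,e^{\lambda(A-1+\varepsilon)}=e^{-(1-\varepsilon)\lambda}(1-p+pe^\lambda).
$$
For $\lambda>0$, this is increasing in $p$ and equals $1$ at $p=p(\lambda)$. By convexity of the exponential, $p(\lambda)<1-\varepsilon$.

### A.1 Proof of Theorem 1(a)

**Lemma 1 (A single tilt).** *There is $\kappa\in(0,\varepsilon)$ such that $x=1-\varepsilon+\kappa$ satisfies*
$$
\mathrm{kl}(x\vee p\,\|\,p)\le \kappa g/p\qquad\text{for all }p\in(0,1).
$$

*Proof.* Let $\lambda$ attain the maximum defining $g$, and let $a=p(\lambda)$. Set
$$
x=\frac{ae^\lambda}{1-a+ae^\lambda}\in(a,1),\qquad \kappa=x-(1-\varepsilon)=\partial_\lambda\log m(a,\lambda).
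$$
The function $\log m(a,\cdot)$ is strictly convex and vanishes at $0$ and $\lambda$, so $\kappa>0$. Moreover,
$$
\mathrm{kl}(x\|a)=\lambda x-\log(1-a+ae^\lambda)=\kappa\lambda .
$$
Differentiate the identity $\log m(p(\lambda),\lambda)=0$ and use the first-order condition $p'(\lambda)=-a/\lambda$. This gives
$$
\kappa\lambda=\frac{a(e^\lambda-1)}{1-a+ae^\lambda}=\frac{x-a}{1-a}.
$$

Now let $h(p)=p\,\mathrm{kl}(x\|p)$ on $(0,x]$. Then
$$
h'(p)=\mathrm{kl}(x\|p)-\frac{x-p}{1-p},\qquad h''(p)=\frac{2p-p^2-x}{p(1-p)^2}.
$$
So $h'$ first decreases strictly and then increases strictly to $h'(x)=0$. It has at most one zero in $(0,x)$, and changes from positive to negative there. The identities above give $h'(a)=0$. Therefore $h\le h(a)=\kappa a\lambda=\kappa g$. For $p\ge x$ the claim is trivial. ∎

Define the expected score error on the selected items,
$$
r_t=\mathbb E_t\Big[\frac{1}{1\vee|S_t|}\sum_{i\in S_t}\big(f_t(Z_{t,i})-\eta(Z_{t,i})\big)^2\Big].
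$$
This is a fixed function of $(\theta_t,\alpha_t)$.

**Lemma 2.** *(i) The distance $\|\theta_t-\theta^\star\|$ converges almost surely to a finite limit, and $\sum_t\xi_t\,\mathbb Er_t<\infty$. (ii) If $\alpha_t=0$, then $r_t\ge(\operatorname{err}(\theta_t)/2)^{n+1}$.*

*Proof.* The set $S_t$ does not depend on the current labels, and $(\sigma(u)-\sigma(u'))(u-u')\ge4(\sigma(u)-\sigma(u'))^2$. Hence
$$
\mathbb E_t\|\theta_{t+1}-\theta^\star\|^2\le\|\theta_t-\theta^\star\|^2-8\xi_tr_t+\xi_t^2 .
$$
Thus $\|\theta_t-\theta^\star\|^2+\sum_{s\ge t}\xi_s^2$ is a nonnegative supermartingale, and it converges. Taking expectations and summing completes (i).

For (ii), the set $\{z:(f_t(z)-\eta(z))^2\ge\operatorname{err}(\theta_t)/2\}$ has probability at least $\operatorname{err}(\theta_t)/2$. With probability at least $(\operatorname{err}(\theta_t)/2)^n$, the whole batch lies in this set. Since $S_t\ne\emptyset$, the claim follows. ∎

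**Lemma 3 (Descent).** *Fix $R<\infty$, $\rho\in(0,1)$ and $y>\Gamma$. Let $\mathcal B_t=\{\|\theta_t\|\le R,\ \operatorname{err}(\theta_t)\ge\rho\}$. There is $L<\infty$ such that, with $W_t=\lceil L/\gamma_t\rceil$ and for all large $t$,*
$$
\mathbb E_t\sum_{s=t}^{t+W_t}r_s\ \ge\ e^{-y/\gamma_t}\qquad\text{on }\mathcal B_t .
$$

*Proof.* Choose $\delta\in(0,1)$ with $\Gamma(1+4\delta)/(1-\delta)<y$. Put
$$
\mu=\sigma\big(-\max\{R+1,\|\theta^\star\|\}\big),\qquad L=\frac4{\kappa\delta},\qquad \zeta=\min\big\{(\rho/4)^{n+1},\,(\delta\mu^2/4)^2\big\}.
$$
Condition on a history in $\mathcal B_t$, and call the conditional law $P$. Write $\gamma=\gamma_t$ and $W=W_t$. All $O(\cdot)$ and $o(1)$ terms below refer to $t\to\infty$ and are uniform over such histories.

For $t\le s\le t+W$, admissibility gives $\gamma_s=(1+o(1))\gamma$ and $\|\theta_s-\theta_t\|\le W\xi_t=o(1)$. For large $t$ we therefore have $f_s\ge\mu$, $\eta\ge\mu$ and $\operatorname{err}(\theta_s)\ge\rho/2$ throughout the window. Define
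$$
\tau=\min\{s\ge t:r_s\ge\zeta\}\wedge(t+W),\qquad H=\{r_\tau\ge\zeta\}.
$$
By Lemma 2(ii), $\alpha_s>0$ for $t\le s<\tau$. It suffices to bound $P(H)$ from below.

*Step 1: a measure under which $H$ is likely.* Define $Q$ by changing the edit probability of each selected item from $\eta$ to $x\vee\eta$ in the rounds $t\le s<\tau$. The law of the interactions is unchanged. In these rounds, whether or not $S_s$ is empty,
$$
\mathbb E^Q_s[D_s-\varepsilon]\le-\kappa. \tag{1}
$$
Let $X_s=\alpha_t+\sum_{j=t}^{s-1}\gamma_j(D_j-\varepsilon)$. Then $X_s=\alpha_s$ for $s<\tau$, and $X_\tau\ge-\gamma$. Optional stopping gives $\kappa\gamma_{t+W}\,\mathbb E^Q[\tau-t]\le3$. Hence, for large $t$,
$$
\mathbb E^Q[\tau-t]\le\frac4{\kappa\gamma},\qquad Q(H)\ge Q(\tau<t+W)\ge1-\delta . \tag{2}
$$

*Step 2: the entropy cost of one round.* By the chain rule and Lemma 1,
$$
\mathrm{KL}(Q\|P)\le\kappa g\;\mathbb E^Q\sum_{s=t}^{\tau-1}\sum_{i\in S_s}\frac1{\eta(Z_{s,i})}. \tag{3}
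$$
Let $V_1\ge\dots\ge V_K$ be the $K$ largest values of the frozen score $f_t$ on a fresh batch. Let $\chi$ equal $1$ on $(-\infty,\delta\mu]$, equal $0$ on $[2\delta\mu,\infty)$, and be linear in between. Set
$$
\psi(\alpha)=\mathbb E\sum_{j=1}^K\frac{\chi(\alpha-V_j)}{V_j},\qquad \Psi(\alpha)=\int_0^\alpha\psi(u)\,du .
$$
The function $\psi$ takes values in $[0,K/\mu]$ and is $K/(\delta\mu^2)$-Lipschitz. For every $\alpha$,
$$
\Psi(\alpha)\le\mathbb E\sum_{j=1}^K\frac{V_j+2\delta\mu}{V_j}\le K(1+2\delta). \tag{4}
$$
We claim that, for $t\le s<\tau$,
$$
\mathbb E_s^Q\sum_{i\in S_s}\frac1{\eta(Z_{s,i})}\le\psi(\alpha_s)+\frac{K\delta}4+o(1). \tag{5}
$$
Since $|1/\eta-1/f_s|\le|\eta-f_s|/\mu^2$, replacing $\eta$ by $f_s$ changes the left side by at most $K\sqrt{r_s}/\mu^2\le K\delta/4$. The resulting sum is at most $\sum_{j\le K}\mathbf 1\{V_j'>\alpha_s\}/V_j'$, where the $V'_j$ are the $K$ largest values of $f_s$ on the batch. On the same batch, $|V'_j-V_j|=o(1)$ uniformly. Thus $\mathbf 1\{V_j'>\alpha_s\}\le\chi(\alpha_s-V_j)$ and $1/V_j'\le1/V_j+o(1)$. This proves (5).

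*Step 3: summing the cost.* Taylor's formula and (1) give, for $s<\tau$,
$$
\mathbb E_s^Q\big[\Psi(X_{s+1})-\Psi(X_s)\big]\le-\kappa\gamma_s\,\psi(\alpha_s)+O(\gamma^2).
$$
Sum up to $\tau$, and use (2), (4) and $\Psi(X_\tau)\ge-K\gamma/\mu$. We obtain
$$
\kappa\gamma_{t+W}\;\mathbb E^Q\sum_{s=t}^{\tau-1}\psi(\alpha_s)\le K(1+2\delta)+O(\gamma).
$$
Together with (2), (3) and (5), this yields, for large $t$,
$$
\mathrm{KL}(Q\|P)\le\frac{Kg\,(1+3\delta+o(1))}{\gamma}\le\frac{\Gamma(1+4\delta)}\gamma .
$$
Data processing gives $\mathrm{KL}(Q\|P)\ge Q(H)\log(1/P(H))-\log2$. Therefore
$$
\mathbb E_t\sum_{s=t}^{t+W}r_s\ge\zeta P(H)\ge\zeta\exp\Big(-\frac{\Gamma(1+4\delta)/\gamma+\log2}{1-\delta}\Big),
$$
which exceeds $e^{-y/\gamma}$ for large $t$. ∎

*Proof of Theorem 1(a).* Choose $\Gamma<y<y'<\Delta$, and fix $R$ and $\rho$. Starting from a large $t_0$, define $t_{j+1}=t_j+W_{t_j}+1$. Put $b_j=\xi_{t_{j+1}}e^{-y/\gamma_{t_j}}$. Lemmas 2 and 3 give
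$$
\sum_jb_j\Pr[\mathcal B_{t_j}]\le\sum_t\xi_t\,\mathbb Er_t<\infty .
$$
For large $t$ we have $(W_t+1)e^{-y'/\gamma_t}\le e^{-y/\gamma_t}$. By monotonicity of the stepsizes, for large $j$,
$$
b_j\ge\sum_{t=t_{j+1}}^{t_{j+2}-1}\xi_t\,e^{-y'/\gamma_t}.
$$
Thus $\sum_jb_j=\infty$, and $\liminf_j\Pr[\mathcal B_{t_j}]=0$. The event that $\mathcal B_t$ holds for all large $t$ therefore has probability zero. Take a union over rational $R$ and $\rho$. Since $(\theta_t)$ is almost surely bounded, we get $\liminf_t\operatorname{err}(\theta_t)=0$ almost surely.

Let $\mathcal V$ be the smallest subspace containing $\phi(Z)$ almost surely. We may choose $\theta^\star$ with $\theta_1-\theta^\star\in\mathcal V$, and then $\theta_t-\theta^\star\in\mathcal V$ for all $t$. Almost surely, some limit point $\theta$ of $(\theta_t)$ has $\operatorname{err}(\theta)=0$. Then $\theta-\theta^\star\in\mathcal V\cap\mathcal V^\perp=\{0\}$. The limit in Lemma 2(i) is therefore zero, so $\theta_t\to\theta^\star$. ∎

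### A.2 Proof of Theorem 1(b)

**Lemma 4 (Pathwise facts).** *For an admissible schedule and any input sequence, the following hold.*

*(i) If $\bar\alpha_t$ is the projection of $\alpha_t$ onto a fixed closed interval $I\subseteq[0,2]$, then $\sum_{t\le T}(\alpha_t-\bar\alpha_t)(\varepsilon-D_t)\le o(T)$.*

*(ii) $\sum_t\xi_t\mathbf 1\{S_t\ne\emptyset\}=\infty$.*

*Proof.* Part (i) is the usual regret bound for online gradient descent. With $v_t=\alpha_t-\bar\alpha_t$, we have $v_{t+1}^2\le(v_t+\gamma_t(D_t-\varepsilon))^2$. Hence
$$
\sum_{t\le T}v_t(\varepsilon-D_t)\le\sum_{t\le T}\Big(\frac{v_t^2-v_{t+1}^2}{2\gamma_t}+\frac{\gamma_t}2\Big)\le\frac2{\gamma_T}+\frac12\sum_{t\le T}\gamma_t=o(T).
$$

For (ii), let $J_t=\mathbf 1\{S_t\ne\emptyset\}$. We have $D_t\le J_t$, and $J_{t+1}=1$ if $\alpha_{t+1}=0$. So $\alpha_{t+1}\le\alpha_t+\gamma_t(J_t+J_{t+1}-\varepsilon)$. Dividing by $\gamma_t$ and summing gives
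$$
\varepsilon T\le\sum_{t\le T}(J_t+J_{t+1})+\frac2{\gamma_T}.
$$
Thus $\sum_{t\le T}J_t\ge\varepsilon T/3$ for large $T$. Since $(\xi_t)$ is nonincreasing and not summable, summation by parts proves (ii). ∎

**The stream.** We use two coordinates and write $\theta_t=(u_t,w_t)$. Since $\Delta<Kg$, we can choose $\lambda>0$ and $a\in(0,p(\lambda))$ with $a\ne1/2$ and $K\lambda a>\Delta$. Choose $b\in(\max\{1-\varepsilon,1/2\},1)$, and let
$$
\theta^\star=(u^\star,w^\star)=(\sigma^{-1}(a),\sigma^{-1}(b)).
$$
Choose $0<\delta<\min\{a/3,|u^\star|\}$ such that $y:=K\lambda(a-2\delta)>\Delta$. Put $a'=a-\delta$.

An item is *common* with probability $1-h$, in which case $\phi=(U,0)$. Otherwise it is *rare*, and $\phi=(0,U)$. Here $U$ is uniform on $[1-\nu,1]$ and independent of the type. Let $\eta=f_{\theta^\star}$. Then $\eta(Z)$ is atomless. It is within $O(\nu)$ of $a$ on common items and of $b$ on rare items. Every item costs $B/K$, so the budget holds exactly $K$ items. We take $h>0$ small, and then $\nu>0$ small.

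Define the trap
$$
\mathcal T=\{(u,w):|u-u^\star|\le\delta,\ w\le\bar w\}.
$$
For small $\nu$ and sufficiently negative $\bar w$, every $\theta\in\mathcal T$ scores common items above $a'$ and rare items below $\delta$. Scores in $\mathcal T$ are almost surely distinct, so tie-breaking plays no role there.

Suppose $\theta_t\in\mathcal T$ and $\alpha_t\le a'$. If the batch contains only common items, exactly $K$ of them are selected. The complementary event has probability at most $nh$. Since $m(a,\lambda)<1$, for small $h$ and $\nu$,
$$
\mathbb E_t\,e^{K\lambda(\varepsilon-D_t)}\le m(a+O(\nu),\lambda)^K+nh\,e^{K\lambda}\le q<1 \tag{6}
$$
for a constant $q$.

**Staying in the trap.** Condition on a history at time $t_0$ with
$$
|u_{t_0}-u^\star|\le\delta/4,\qquad w_{t_0}\le\bar w-1. \tag{7}
$$
Let $\tau$ be the first later time with $\theta_\tau\notin\mathcal T$. We show that $\Pr[\tau=\infty]\ge1/2$ whenever $t_0$ is at least some deterministic $t^*$.

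The calculation in Lemma 2, applied to the first coordinate, shows that $(u_t-u^\star)^2+\sum_{s\ge t}\xi_s^2$ is a nonnegative supermartingale. By the maximal inequality, for large $t_0$,
$$
\Pr\Big[\sup_{t\ge t_0}|u_t-u^\star|>\delta\Big]\le\frac1{16}+\frac1{\delta^2}\sum_{t\ge t_0}\xi_t^2\le\frac14 .
$$

For the second coordinate, let $Y_t=\mathbf 1\{t<\tau\}\exp\big(K\lambda(a'-\alpha_t)/\gamma_t\big)$. The threshold update gives
$$
\frac{a'-\alpha_{t+1}}{\gamma_{t+1}}\le\frac{a'-\alpha_t}{\gamma_t}+(\varepsilon-D_t)+\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big).
$$
Use (6) when $\alpha_t\le a'$, and use $Y_t\le1$ otherwise. With $q'=(1+q)/2$ and $t_0$ large,
$$
\mathbb E_tY_{t+1}\le q'Y_t+2e^{K\lambda}.
$$
Hence $\mathbb EY_t\le(q')^{t-t_0}e^{K\lambda/\gamma_{t_0}}+C_1$ for a constant $C_1$. On $\{t<\tau,\ \alpha_t<\delta\}$ we have $Y_t\ge e^{y/\gamma_t}$. Therefore
$$
\Pr[t<\tau,\ \alpha_t<\delta]\le\min\big\{1,(q')^{t-t_0}e^{K\lambda/\gamma_{t_0}}\big\}+C_1e^{-y/\gamma_t}. \tag{8}
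$$
Multiplying by $\xi_t$ and summing,
$$
\mathbb E\sum_{t_0\le t<\tau}\xi_t\mathbf 1\{\alpha_t<\delta\}\le O\Big(\frac{\xi_{t_0}}{\gamma_{t_0}}\Big)+C_1\sum_{t\ge t_0}\xi_te^{-y/\gamma_t}.
$$
This is at most $1/4$ for large $t_0$, because $y>\Delta$. Before $\tau$, the coordinate $w_t$ moves only in rounds with $\alpha_t<\delta$, and then by at most $\xi_t$. By Markov's inequality, it travels a distance of $1$ with probability at most $1/4$. Hence $\Pr[\tau=\infty]\ge1/2$.

**Entering the trap.** It remains to show that (7) has positive probability for some $t_0\ge t^*$. Consider a steered process in which the variables $U$ remain random, while types and labels are prescribed in two phases.

In the first phase, all items are rare and confirmed, until $w_t\le\bar w-1$. During this phase, each round with $S_t\neq\emptyset$ decreases $w_t$ by at least a fixed multiple of $\xi_t$. By Lemma 4(ii), the phase ends.

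In the second phase, all items are common, so $w_t$ is frozen. Their labels are $1$ if $u_t<u^\star$ and $0$ otherwise. Suppose that $|u_t-u^\star|>\delta/4$ for all large $t$. Since $\xi_t\to0$, the sequence $u_t$ eventually stays on one side of $u^\star$ and moves monotonically toward it. Each round with $S_t\ne\emptyset$ moves it by at least a fixed multiple of $\xi_t$. This contradicts Lemma 4(ii).

The steered process thus always reaches (7) at some time after $t^*$. So it does so at some fixed $t_0\ge t^*$ with positive probability. In the true process, the prescribed types and labels of each round have conditional probability at least some $p_0>0$, given the past and the variables $U$. The true probability of (7) at time $t_0$ is therefore at least $p_0^{t_0}$ times the steered probability.

On $\{\tau=\infty\}$, rare items keep a score below $\delta$, while their edit probability is $b+O(\nu)$. Hence $\operatorname{err}(\theta_t)$ stays bounded away from zero. ∎

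### A.3 Proof of Theorem 2

**The oracle rule.** Since $\eta(Z)$ is atomless, $F_{\rm I}$ and $F_{\rm II}$ are continuous. Raising $\alpha$ removes the selected items with the smallest $\eta$. On each batch this cannot increase the conditional mean of $D_t$, so $F_{\rm I}$ is nonincreasing.

If $\alpha<\alpha'$ and $\Pr[\alpha<\eta(Z)\le\alpha']>0$, then $F_{\rm I}(\alpha)>F_{\rm I}(\alpha')$. Indeed, with positive probability all values of $\eta$ in the batch lie in $(\alpha,\alpha']$, and the decrease is then strict.

It follows that
$$
G(\alpha)=(\alpha-\alpha^\star)(\varepsilon-F_{\rm I}(\alpha))
$$
is continuous and nonnegative. It vanishes only at thresholds that almost surely select the same set as $\alpha^\star$. By compactness, for each $\delta>0$ there is $C_\delta$ such that
$$
|F_{\rm II}(\alpha)-V^\star|\le\delta+C_\delta\,G(\alpha)\qquad\text{for all }\alpha\in[0,2]. \tag{9}
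$$

**Part (a) and the true score.** In both cases $\theta_t\to\theta^\star$ almost surely, by Section A.1 or trivially. Suppose $(\theta_j,\alpha_j)\to(\theta^\star,\alpha)$. Almost surely, the values of $\eta$ in a batch are distinct and differ from $\alpha$. The set selected under $(\theta_j,\alpha_j)$ is then eventually the one selected under $(\theta^\star,\alpha)$. By bounded convergence and compactness of $[0,2]$, almost surely
$$
\mathbb E_tD_t-F_{\rm I}(\alpha_t)\to0,\qquad \mathbb E_tM_t-F_{\rm II}(\alpha_t)\to0 .
$$
Apply Lemma 4(i) with $I=\{\alpha^\star\}$, together with the strong law for bounded martingale differences. This gives $\frac1T\sum_{t\le T}G(\alpha_t)\to0$. By (9), $\frac1T\sum_{t\le T}F_{\rm II}(\alpha_t)\to V^\star$. A second use of the strong law gives $\widehat{\mathrm{Err}}_{\rm II}\to V^\star$.

**Part (b).** Use the stream and notation of Section A.2, and work on the event that (7) holds and $\tau=\infty$. By (6) and Jensen's inequality, for $t\ge t_0$,
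$$
\mathbb E_t[D_t-\varepsilon]\ge\frac{\log(1/q)}{K\lambda}>0\qquad\text{whenever }\alpha_t\le a' .
$$
Lemma 4(i) with $I=[a',2]$ and the strong law give $\sum_{t\le T}(a'-\alpha_t)_+=o(T)$. Thus $\alpha_t\ge\delta$ in all but $o(T)$ rounds. After $t_0$, these rounds skip every rare item.

Let $N\sim\mathrm{Bin}(n,h)$ be the number of rare items in a batch. In such a round, rare items make up a fraction at least $N/n$ of the skipped set. Hence
$$
\liminf_T\widehat{\mathrm{Err}}_{\rm II}\ge a+(b-a)\,\mathbb E\frac Nn-O(\nu).
$$
On the other hand, $F_{\rm I}(1-\varepsilon)\le\varepsilon$, so $\alpha^\star\le1-\varepsilon$. For small $\nu$, rare items have $\eta>1-\varepsilon$ and rank above common items. The oracle rule therefore selects $\min\{N,B\}$ of them, which gives
$$
V^\star\le a+(b-a)\,\mathbb E\frac{(N-B)_+}{n-B}+O(\nu).
$$
We have $(N-B)_+/(n-B)\le N/n$, with strict inequality at $N=1$. For fixed $h$ and small $\nu$, the two bounds differ by a positive constant.

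Finally, suppose that $\limsup_t\gamma_t\log t<\Gamma$. Choose the parameters so that $y$ also exceeds this limit superior. The right side of (8) is then summable. By the Borel–Cantelli lemma, $\alpha_t<\delta$ occurs only finitely often on $\{\tau=\infty\}$. So only finitely many rare items are selected. ∎

### A.4 Proof of Theorem 3

Put $k=n-B+1\ge2$.

**Total loss.** Let $\ell_t(\theta)$ be the average logistic loss on $S_t$, taken to be zero if $S_t=\emptyset$. Put $\Lambda_t=\ell_t(\theta_t)$. The score update is $\theta_{t+1}=\theta_t-\xi\nabla\ell_t(\theta_t)$, and $\|\nabla\ell_t(\theta_t)\|\le\min\{1,\Lambda_t\}$.

The vector $\theta^\circ=\theta_1+v(\|\theta_1\|+\log T)/\rho$ satisfies $\ell_t(\theta^\circ)\le1/T$. By convexity,
$$
\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-2\xi(\Lambda_t-1/T)+\xi^2\Lambda_t .
$$
Summing and using $\xi\le1$ gives $\sum_{t\le T}\Lambda_t\le L_T$.

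**Rounds with threshold zero.** Let $p_s$ be the probability that a fresh pair $(Z,A)$ has $(2A-1)\langle\phi(Z),\theta_s\rangle\le1$. If $\alpha_s=0$, only $k-1$ items are skipped, so one of the first $k$ items is selected. With probability $p_s^k$, each of these $k$ items has loss at least $\log(1+e^{-1})>1/4$. Thus $\mathbb E_s\Lambda_s\ge p_s^k/(4B)$. By Jensen's inequality,
$$
\frac1T\,\mathbb E\sum_{s\le T}\mathbf 1\{\alpha_s=0\}\,p_s\le\Big(\frac{4BL_T}T\Big)^{1/k}. \tag{10}
$$

**All other rounds.** Let $j$ be the denominator of $\varepsilon$. Every $\alpha_s$ is an integer multiple of $\underline\alpha=\gamma/(B!\,j)$. If $\alpha_s>0$ and a confirmed item is selected, that item has score above $\underline\alpha$, so $\Lambda_s\ge\underline\alpha/B$.

Let $W=\lceil2/(\gamma\varepsilon)\rceil$. Call a round $t>W$ *quiet* if $\sum_{s=t-W}^{t-1}\Lambda_s<\underline\alpha/B$. At most $W+WBL_T/\underline\alpha$ of the first $T$ rounds are not quiet.

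Let $t$ be quiet. In the preceding $W$ rounds, a positive threshold always falls by $\gamma\varepsilon$ or reaches zero. So $\alpha_s=0$ for some $s\in[t-W,t]$, and from then until time $t$ the threshold is at most $\gamma\le1/2$. Also $\|\theta_t-\theta_s\|\le1$.

With conditional probability at least $1-np_s$, all edits in batch $t$ therefore score above $1/2$, and all confirmations score below $1/2$. In that case $M_t=M_t^\circ$. Hence, for quiet $t$,
$$
\mathbb E_t[M_t-M_t^\circ]\le n\sum_{s=t-W}^t\mathbf 1\{\alpha_s=0\}\,p_s .
$$
By (10), the excess Type-II error is at most
$$
n(W+1)\Big(\frac{4BL_T}T\Big)^{1/k}+\frac{W+WBL_T/\underline\alpha}{T}.
$$
This proves the upper bound when $L_T\le T$. Otherwise the bound is trivial.

**Lower bound.** Choose orthonormal coordinates in which $\theta_1$ is a negative multiple of the first basis vector. Let $h=(2^{n+1}T)^{-1/k}\le1/2$, and let $U$ be uniform on $[0.9,1]$. With probability $h$, an item is an edit and has $\phi=U\cdot(1/2,1/2)$. Otherwise it is a confirmation and has $\phi=U\cdot(1/4,0)$. The vector $v=(-1,2)/\sqrt5$ gives margin $1/10$.

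Until an edit is selected, $\theta_t$ remains a negative multiple of the first basis vector. Every edit then scores below every confirmation. So the first selection of an edit requires a batch with $N_t\ge k$, which has probability at most $2^nh^k=1/(2T)$ in each round.

For each $t\le T$, with probability at least $1/2$ no such batch has occurred before round $t$. Independently, $N_t=1$ with probability at least $nh\,2^{1-n}$. When both events occur, the edit is skipped, so $M_t\ge1/n$ and $M_t^\circ=0$. Since $M_t\ge M_t^\circ$ always, we obtain $\mathbb E[M_t-M_t^\circ]\ge2^{-n}h$. Averaging over $t$ completes the proof. ∎
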